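\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}

\title{\bf Robust Detection of Attacks with Unknown Generators\\ on Misappropriated Distributed Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct distributed detectors that track inputs injected into an observer network when the system generating these inputs is unknown. The attack need only be close, in an $L_2$ sense, to a shift-invariant library of signals, with no known bound on its complexity. For bounded time-varying plants, a detectability inequality is shown to be sufficient for robust tracking with square-integrable error. It is also necessary if the attack-free network is exponentially stable. For time-invariant plants satisfying a rank condition, one detector tracks the outputs of all linear generators and of all polynomial generators with bounded state, of every order. Stable linear detectors cannot do this, and under nondegenerate noise the result does not extend to analytic or to unbounded polynomial generators. Our detectors are nonlinear and exchange finitely many additional real numbers per observation window.
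\end{abstract}

\section{Introduction}

Cooperation lets a network of observers estimate a plant that no single sensor can observe. It also lets an intruder who controls one node corrupt the estimates of the others. A resilient network should therefore be able to reconstruct from its innovations what has been injected, and where.

This problem was introduced by Deghat, Ugrinovskii, Shames and Langbort, who designed detectors from coupled matrix inequalities and studied the related detectability conditions~\cite{DUSL}. Ugrinovskii~\cite[Theorem~1]{U1} gave a decentralized Riccati design for time-varying plants, and later added attack compensation and protection of the detectors themselves~\cite{U2}. Each of these designs embeds one linear attack model chosen in advance. The guarantee, a square-integrable tracking error, covers the attacks which that model reproduces, typically a bias plus a transient. A sinusoid of unanticipated frequency is not covered.

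This paper obtains the same guarantee without fixing the generator. Theorem~\ref{T1} gives a detector for any library of attacks satisfying a detectability inequality, and shows that the inequality is necessary for robust detection in exponentially stable networks. For time-invariant plants and polynomial generators, Theorem~\ref{T2} reduces it to a rank test. That theorem also shows that the conditions of~\cite[Theorem~1]{U1}, with bounded gains, already allow much more than biases to be tracked:
\begin{itemize}
\item for time-varying plants, all finite sums of sinusoids with polynomial amplitudes and unknown frequencies in a band around zero;
\item for time-invariant plants, the outputs of all linear generators, stable or not, whose modes avoid a certain finite set;
\item for time-invariant plants with invertible attack entry matrices, the outputs of all linear generators and of all polynomial generators with bounded state, including chaotic ones.
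\end{itemize}
In each case a single detector serves generators of all orders. Theorem~\ref{T3} gives the accompanying impossibility results. The price is a nonlinear detector with much heavier computation than in~\cite{U1}, and an exchange of scores between nodes. As in~\cite{U1}, the detectors and their messages are trusted.

Several of our tools come from other areas. Unknown frequencies are a classical topic in adaptive regulation, where exact results usually require a bound on the number of harmonics or a regulator of sufficient order~\cite{MS,IMP}. The link between incremental detectability and robust estimation, and the contraction of fits over long windows, are known for a fixed nonlinear model~\cite{SW,Hu,KM}. Switching when a monitored cost exceeds a threshold goes back at least to~\cite{FB}. The use of ascending chains to obtain Bernstein-type inequalities follows an idea of Bautin; see~\cite{FY,NY}. The rank test is Hautus's strong detectability~\cite{H}.

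Section~\ref{s2} describes the network and the attacks, and Section~\ref{s3} states the problem. The detectors are designed in Section~\ref{s4}. Section~\ref{s5} examines which attacks can be tracked, and Section~\ref{s6} concludes.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm and $'$ is transposition. The norms of $L_2[a,b]$ and $L_2=L_2[0,\infty)$ are $\|\cdot\|_{[a,b]}$ and $\|\cdot\|_2$. We drop the subscript for a function defined on a single window. For a signal $g$ we put $|g|=\|g\|_{[0,1]}$ and $(\sigma g)(t)=g(t+1)$. The letter $C$ without a subscript denotes constants independent of time and of the signals.

\section{Misappropriation attacks with unknown generators}\label{s2}

The plant, the measurements at nodes $i=1,\dots,N$, and the messages from the neighbours $j\in\mathbf N_i$ are those of~\cite{U1}:
\[
\dot x=A(t)x+B(t)w,\qquad y_i=C_i(t)x+D_i(t)v_i,\qquad c_{ij}=W_{ij}\hat x_j+H_{ij}v_{ij}.
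\]
Here $x\in\mathbf R^n$ and $w,v_i,v_{ij}\in L_2$. With the innovations $\zeta_i=y_i-C_i\hat x_i$ and $\zeta_{ij}=c_{ij}-W_{ij}\hat x_i$, node $i$ runs
\begin{equation}\label{obs}
\dot{\hat x}_i=A(t)\hat x_i+L_i(t)\zeta_i+\sum_{j\in\mathbf N_i}K_{ij}(t)\zeta_{ij}+F_if_i,
\end{equation}
where $f_i$ is the attack. All coefficients are measurable and bounded, and the directed graph is arbitrary. Any number of nodes may be attacked. The errors $e_i=x-\hat x_i$ have unknown initial values.

A \emph{library} assigns to node $i$ nonempty sets $\cF_{i,1},\cF_{i,2},\dots$ of locally square-integrable signals on $[0,\infty)$ such that
\begin{equation}\label{lib}
g,h\in\cF_{i,k},\ a\in\mathbf R\quad\Longrightarrow\quad ag\in\cF_{i,k},\quad \sigma g\in\cF_{i,k},\quad g+h\in\cF_{i,k+1}.
\end{equation}
The sets increase with the \emph{level} $k$ and need not be convex. Write $\cF_k=\prod_i\cF_{i,k}$, and for $f=(f_1,\dots,f_N)$ let
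\begin{equation}\label{defect}
[f]_k^2=\inf\sum_{l\ge0}\left(|\sigma^lf-g^l|^2+|g^l-\sigma g^{l-1}|^2\right),
\end{equation}
where $g^{-1}=0$ and the infimum is over $g^0,g^1,\ldots\in\cF_k$. An attack is \emph{admissible} if $[f]_k<\infty$ for some $k$. The defender does not know $k$.

Every $f=g+\nu$ with $g\in\cF_k$ and $\nu\in L_2$ is admissible: take $g^l=\sigma^lg$. If some level contains the constants, then $f=h+\nu$ with $\dot h,\nu\in L_2$ is admissible: take $g^l\equiv h(l)$. The biasing inputs of~\cite{U1} have this form, as their representation there with a first-order filter shows.

Three kinds of libraries will be used.
\begin{enumerate}[1)]
\item The \emph{single-model library} has $\cF_{i,k}=\{\Upsilon_ie^{\Omega_it}\epsilon\}$ for all $k$, with $\epsilon$ arbitrary. It covers the attack model of~\cite{U1},
\begin{equation}\label{old}
\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\qquad f_i=\Upsilon_i\epsilon_i-\nu_i,\qquad\nu_i\in L_2,
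\end{equation}
through the choice $g_i^l=\Upsilon_ie^{\Omega_it}\epsilon_i(l)$.
\item A \emph{linear library} is given by compact sets $\Lambda_1\subseteq\Lambda_2\subseteq\dots\subset\mathbf C$. Its level $k$ consists of the real solutions of all equations $\pi(d/dt)g=0$, where $\pi$ is a real monic polynomial of degree at most $2^k$ with roots in $\Lambda_k$.
\item Level $k$ of the \emph{polynomial library} consists of the outputs of all systems
\begin{equation}\label{gen}
\dot\xi=a(\xi),\qquad\dot\eta=E(\xi)\eta,\qquad g=h(\xi)\eta
\end{equation}
with polynomial $a,E,h$. The dimensions of $\xi$ and $\eta$, the degrees, the moduli of the coefficients, and the moduli of the coordinates of $\xi(t)$ for $t\ge0$ are all at most $2^k$. There is no restriction on $\eta(0)$.
\end{enumerate}
Multiplying the polynomials $\pi$, or connecting two systems (\ref{gen}) in parallel, verifies (\ref{lib}). The polynomial library contains every polynomial function of a bounded solution of a polynomial differential equation. Each level of a linear library lies in one of its levels.

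\section{Problem Formulation}\label{s3}

A detector produces outputs $\varphi_i$ causally from the innovations. As in~\cite{U1}, the aim is
\begin{equation}\label{conv}
\int_0^\infty\|\varphi_i-f_i\|^2dt<\infty\qquad\forall i.
\end{equation}
To quantify it, let
\[
s_k^2=[f]_k^2+\|w\|_2^2+\sum_i\Big(\|e_i(0)\|^2+\|v_i\|_2^2+\sum_{j\in\mathbf N_i}\|v_{ij}\|_2^2\Big).
\]
A node is \emph{upstream} of $i$ if it is $i$ or has a directed path to $i$. We call a detector \emph{robust} if there are constants $\beta_0,\beta_1,\dots$ with two properties.
\begin{enumerate}[(R1)]
\item For all $i$ and $t$, if the innovations upstream of $i$ have joint $L_2[0,t]$ norm at most $1$, then $\|\varphi_i\|_{[0,t]}\le\beta_0$.
\item For all $k\ge1$, if $s_k\le k$, then $\|\varphi-f\|_2\le\beta_k$.
\end{enumerate}
Property (R1) excludes large alarms that are unsupported by data. Every exponentially stable linear distributed detector with bounded coefficients has it. Since $s_k$ is nonincreasing in $k$, (R2) implies (\ref{conv}) for all admissible attacks, initial errors and disturbances.

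Fix a strongly connected component $\cS$ of the graph and stack the variables of its nodes. Let $\bA=I\otimes A$ and $F=\mathrm{diag}[F_i]$. Let $M(t)e$ be the vector of all $C_i(t)e_i$ and $W_{ij}(e_i-e_j)$, for $i\in\cS$ and $j\in\mathbf N_i$, with $e_j=0$ when $j\notin\cS$. Put
\[
\cX_k=\mathbf R^{n|\cS|}\times\prod_{i\in\cS}\cF_{i,k},\qquad |\chi|^2=\|e_0\|^2+|g|^2\quad\text{for }\chi=(e_0,g).
\]
For an integer $m\ge0$, let $e$ solve
\begin{equation}\label{free}
\dot e=\bA(m+t)e-Fg,\qquad e(0)=e_0.
\end{equation}
Define $\cO_{m,t}\chi$ as the restriction of $M(m+\cdot)e$ to $[0,t]$. For integer $T$, define $\Psi_{m,T}\chi=(e(T),\sigma^Tg)$. Both maps are linear on the vector space $\bigcup_k\cX_k$, and $\Psi_{m,T}\cX_k\subseteq\cX_k$.

\medskip\noindent\textbf{Condition (D).} For every $k$ there is $c_k$ such that, in every component,
\begin{equation}\label{D}
\|e\|_{[0,t]}+\|g\|_{[0,t]}\le c_k\left(|\chi|+\|\cO_{m,t}\chi\|\right)\qquad\text{for all }m,\ t\ge0,\ \chi\in\cX_k.
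\end{equation}

The constants $c_k$ may grow arbitrarily fast with $k$.

\section{Design of attack detectors}\label{s4}

In the construction we assume (D) and work in one component. The closures of the sets $\cF_{i,k}$, under $L_2$ convergence on bounded intervals, again satisfy (\ref{lib}) and (\ref{D}). Passing to them can only decrease $[f]_k$. We therefore take the levels to be closed.

\begin{lemma}\label{L1}
There are constants $\ell_{k,T}\ge1$ and $\alpha_k\ge1$ such that, for all integers $m\ge0$, $T\ge1$ and all $\chi=(e_0,g)\in\cX_k$,
\begin{align}
|\Psi_{m,T}\chi|+\|\cO_{m,T}\chi\|+\|g\|_{[0,T]}&\le\ell_{k,T}|\chi|,\label{growth}\\
|\Psi_{m,T}\chi|&\le\alpha_k\left(T^{-1/2}|\chi|+\|\cO_{m,T}\chi\|\right).\label{forget}
\end{align}
\end{lemma}

\begin{proof}
For $t\le T+1$, equation (\ref{free}) gives $\|e(t)\|^2\le C(\|e_0\|^2+\|g\|_{[0,t]}^2)$, with $C$ depending on $T$. By (\ref{D}),
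\[
\|g\|_{[0,t]}^2\le C\Big(|\chi|^2+\int_0^t\|g\|_{[0,s]}^2\,ds\Big).
\]
Gronwall's inequality yields (\ref{growth}).

Next let $\chi_l=\Psi_{m,l}\chi$. Solving (\ref{free}) backwards from $t\in[l,l+1]$ and integrating over $t$ gives $|\chi_l|^2\le C(\|e\|_{[l,l+1]}^2+\|g\|_{[l,l+1]}^2)$. Applying (\ref{D}) to $\chi_j$, we obtain
\[
\sum_{l=j}^{T-1}|\chi_l|^2\le C\left(|\chi_j|^2+\|\cO_{m,T}\chi\|^2\right),\qquad0\le j<T,
\]
with $C$ independent of $T$. The case $j=0$ provides an index $j$ with $|\chi_j|^2\le CT^{-1}(|\chi|^2+\|\cO_{m,T}\chi\|^2)$. The inequality for this index bounds $|\chi_{T-1}|$. Since $|\chi_T|\le\ell_{k,1}|\chi_{T-1}|$, (\ref{forget}) follows.
\end{proof}

The detector passes through \emph{stages} $k=1,2,\dots$. Stage $k$ uses windows of integer length $T_k\ge(18\alpha_{k+2})^2$. Given $m$ and $r\in L_2[0,T_k]$, define
\[
J(\psi)=|\psi|+\sqrt{T_k}\,\|r-\cO_{m,T_k}\psi\|.
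\]
The next lemma replaces the minimization of $J$ by a finite comparison, which the nodes can carry out without sharing their sensor models. Its accuracy is relative to the size of $r$, so it introduces no error floor.

\begin{lemma}\label{L2}
There is a finite dictionary $Y_k\subset\cX_{k+1}$, containing $0$, such that for all $m$ and $r$,
\[
\min_{\psi\in Y_k}J(\|r\|\psi)\le2\inf_{\psi\in\cX_{k+1}}J(\psi).
\]
\end{lemma}

\begin{proof}
Write $T=T_k$ and $\ell=\ell_{k+1,T}$. The case $r=0$ is trivial, so by homogeneity let $\|r\|=1$. Then $1\le\|r-\cO_{m,T}\psi\|+\ell|\psi|\le\ell J(\psi)$. It thus suffices to reach the infimum within $1/\ell$. As $J(0)=\sqrt T$, only elements with $|\psi|\le\sqrt T$ matter.

To such an element $\psi=(e_0,g)$ attach the triple $(|\psi|,e_0,G)$, where $G(t)=\int_0^tg$. By (\ref{growth}), the functions $g$ are bounded in $L_2[0,T]$. By the Arzel\`a--Ascoli theorem, the triples form a totally bounded subset of $\mathbf R\times\mathbf R^{n|\cS|}\times C[0,T]$.

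Equation (\ref{free}) can be written as $\frac{d}{dt}(e+FG)=\bA(e+FG)-\bA FG$. Hence $J$ is a Lipschitz function of the triple, uniformly in $m$ and $r$. A sufficiently fine finite net, together with $0$, gives $Y_k$.
\end{proof}

The setup fixes, in each component, a spanning tree directed towards a root and one directed away from it. They are used to add and broadcast numbers. These exchanges are taken to be exact and instantaneous, and the nodes share a clock. The setup also supplies $T_k$, $Y_k$ and thresholds $\Theta_k$.

Node $i$ stores a vector $\hat e_i$ and a predicted attack $p_i\in\cF_{i,k}$, both initially zero. During a window $[m,m+T_k)$ it receives $W_{ij}\hat e_j$, as in~\cite{U1}, and runs
\begin{equation}\label{det}
\dot{\hat e}_i=A\hat e_i-L_i\zeta_i-\sum_{j\in\mathbf N_i}K_{ij}\zeta_{ij}-F_i\varphi_i,\qquad\varphi_i(t)=p_i(t-m).
\end{equation}
Its residual $r_i$ consists of $\zeta_i-C_i\hat e_i$ and all $\zeta_{ij}-W_{ij}(\hat e_i-\hat e_j)$. Let $r=(r_i)_{i\in\cS}$ and $R(t)=\|r\|_{[0,t]}^2$. Three operations take place at the end $t=m+T_k$ of the window.
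\begin{enumerate}[1)]
\item \emph{Selection.} The component computes $\rho=\|r\|_{[m,t]}$. It selects $\hat\chi\in\rho Y_k$ minimizing $J$, formed with the residual $r(m+\cdot)$.
\item \emph{Local update.} Node $i$ computes its block $(e_i^+,g_i^+)$ of $\Psi_{m,T_k}\hat\chi$. It adds $e_i^+$ to $\hat e_i$ and forms $q_i=\sigma^{T_k}p_i+g_i^+$. Its new prediction is an element $p_i^+\in\cF_{i,k}$, chosen by a fixed rule, with
\begin{equation}\label{proj}
|p_i^+-q_i|\le2\inf_{g\in\cF_{i,k}}|g-q_i|.
\end{equation}
\item \emph{Stage test.} Let $m_k$ be the time at which stage $k$ began. The component moves to stage $k+1$ if
\begin{equation}\label{test}
R(t)-R(m_k)>\Theta_k\left(R(m_k)+k^2\right).
\end{equation}
\end{enumerate}
If the infimum in (\ref{proj}) is zero, then $q_i\in\cF_{i,k}$ by (\ref{growth}) and closedness. So $p_i^+$ always exists.

The squared norms in the selection step are sums over nodes. Since (\ref{free}) is block diagonal, node $i$ computes its terms from $r_i$, $A(\cdot)$, $C_i(\cdot)$, $W_{ij}$, $F_i$ and the matrices $F_j$ of its neighbours. It needs no other node's measurement matrix or observer gains.

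\begin{theorem}\label{T1}
Consider the network (\ref{obs}) and any library.
\begin{enumerate}[(i)]
\item If (D) holds, there are thresholds $\Theta_k$ for which the detector (\ref{det})--(\ref{test}) is robust. For every admissible attack, all initial errors and all $L_2$ disturbances, (\ref{conv}) holds and $x-\hat x_i-\hat e_i\in L_2$. The choice of $T_k,Y_k,\Theta_k$ requires only the graph, the dimensions, the library, and upper bounds on the constants in (D) and on the norms of $\bA,M,F$.
\item If (D) holds and the detector is held at one stage $k$ from time zero, then $\|\varphi-f\|_2\le\gamma_ks_k$ for a constant $\gamma_k$. If also $f\in\cF_k$ and there are no disturbances, then $\|e_i(t)-\hat e_i(t)\|$ and $\|\varphi-f\|_{[t,t+1]}$ decay exponentially.
\item Suppose the error dynamics of (\ref{obs}) without attacks and disturbances are uniformly exponentially stable. If a robust detector of any form exists, then (D) holds.
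\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: error equations.} Let $z_i=e_i-\hat e_i$. In a component, between updates,
\begin{equation}\label{z}
\dot z=\bA z-F(f-\varphi)+\bar w,\qquad r=Mz+\bar v.
\end{equation}
Here $\bar w$ stacks copies of $Bw$. The vector $\bar v$ stacks the terms $D_iv_i$ and $H_{ij}v_{ij}$, with $-W_{ij}z_j$ added when $j\notin\cS$.

Fix $k$ and a sequence $g^l$ as in (\ref{defect}), restricted to $\cS$. Let $S^2$ be the sum in (\ref{defect}) plus $\|z(0)\|^2+\|\bar w\|_2^2+\|\bar v\|_2^2$. Constants below may depend on $k$. We consider times up to which all windows have stage at most $k$.

For an integer $l$ in a window starting at $m$, put $p^l=\sigma^{l-m}p$ and
\[
\chi_l=(z(l),\,g^l-p^l)\in\cX_{k+1},
\]
with values taken after any update at time $l$. On $[0,1]$, let $\mu_l$ solve
\[
\dot\mu_l=\bA(l+t)\mu_l-F(\sigma^lf-g^l)+\sigma^l\bar w,\qquad\mu_l(0)=0.
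\]
By (\ref{z}),
\begin{equation}\label{disc}
\chi_{l+1}=\Psi_{l,1}\chi_l+d_l-u_l,\qquad\sigma^lr=\cO_{l,1}\chi_l+n_l\ \text{ on }[0,1],
\end{equation}
where $d_l=(\mu_l(1),\,g^{l+1}-\sigma g^l)$ and $n_l=M(l+\cdot)\mu_l+\sigma^l\bar v$. The term $u_l$ is the jump of $\hat e$ at time $l+1$, paired with $p^{l+1}-\sigma p^l$. It vanishes unless a window ends at $l+1$. Both $d_l$ and $u_l$ lie in $\cX_{k+1}$, so (\ref{growth}) applies to them. With $\delta_l=|d_l|+|n_l|+\max_{[0,1]}\|\mu_l\|+|\sigma^lf-g^l|$, we have
\begin{equation}\label{delta}
|\chi_0|^2+\sum_l\delta_l^2\le CS^2,\qquad\sup_{[l,l+1)}\|z\|+\|f-\varphi\|_{[l,l+1]}\le C(|\chi_l|+\delta_l).
\end{equation}

\emph{Step 2: the residual bounds the error, even if the stage is too low.} Consider an update at a stage $k'\le k$. Since $0\in Y_{k'}$, we have $|\hat\chi|\le J(0)=\sqrt{T_{k'}}\rho$. The shifted old prediction is a competitor in (\ref{proj}), so $|p_i^+-\sigma^{T_{k'}}p_i|\le3|g_i^+|$. By (\ref{growth}), the jump has norm at most $C\rho$. Thus $\sum_{l<t}|u_l|^2\le CR(t)$ for integer $t$.

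Let $T=T_k$. Iterate (\ref{disc}) $T$ times from any integer $l$, and apply (\ref{forget}) to $\chi_l\in\cX_{k+2}$. This gives
\[
|\chi_{l+T}|\le\tfrac12|\chi_l|+C\sum_{j=l}^{l+T-1}\left(|\sigma^jr|+\delta_j+|u_j|\right).
\]
For $l<T$, (\ref{disc}) and (\ref{growth}) give $|\chi_l|\le C\big(|\chi_0|+\sum_{j<l}(\delta_j+|u_j|)\big)$. Squaring and summing, we obtain
\begin{equation}\label{A}
\sum_{l=0}^t|\chi_l|^2\le a_k\left(R(t)+S^2\right).
\end{equation}
The constant $a_k$ does not depend on the switching times or the thresholds.

\emph{Step 3: stage $k$ contracts the error.} Take a window $[m,m+T)$ of stage $k$ and put $\Delta_m=\sum_{l=m}^{m+T-1}\delta_l$. By (\ref{disc}), the residual on this window is $\cO_{m,T}\chi_m+\bar n$, and the error just before the update is $\Psi_{m,T}\chi_m+\bar d$, where $\|\bar n\|+|\bar d|\le C\Delta_m$. Hence $J(\chi_m)\le|\chi_m|+C\Delta_m$.

Lemma~\ref{L2} gives $J(\hat\chi)\le2J(\chi_m)$. Since $\chi_m-\hat\chi\in\cX_{k+2}$, (\ref{forget}) and the triangle inequality give
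\[
|\Psi_{m,T}(\chi_m-\hat\chi)|\le\frac{\alpha_{k+2}}{\sqrt T}\left(J(\chi_m)+J(\hat\chi)\right)\le\tfrac16J(\chi_m).
\]
With $q$ as the new prediction, the error would be $\Psi_{m,T}(\chi_m-\hat\chi)+\bar d$. Because $g_i^{m+T}\in\cF_{i,k}$, (\ref{proj}) gives $|g_i^{m+T}-p_i^+|\le3|g_i^{m+T}-q_i|$. Therefore
\begin{equation}\label{contr}
|\chi_{m+T}|\le\tfrac12|\chi_m|+C\Delta_m,\qquad\rho\le C(|\chi_m|+\Delta_m).
\end{equation}
Summing squares shows that, at the end $t$ of every window of stage $k$,
\begin{equation}\label{B}
R(t)-R(m_k)\le b_k\left(|\chi_{m_k}|^2+S^2\right),
\end{equation}
with $b_k$ independent of the thresholds. We set $\Theta_k=b_k(a_k+1)$. All constants so far depend only on the data listed in (i).

\emph{Step 4: the switching stops.} Suppose $S\le k$. If stage $k$ is reached, (\ref{A}) gives $|\chi_{m_k}|^2\le a_k(R(m_k)+k^2)$. By (\ref{B}), the test (\ref{test}) is then never met. So the stage never exceeds $k$.

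Let $m$ be the start of a window of stage $k'\le k$. Since this stage has not yet been left,
\[
R(m)+k^2\le(1+\Theta_{k'})\left(R(m_{k'})+k^2\right).
\]
By (\ref{disc}), (\ref{growth}) and (\ref{A}), the window adds at most $C(|\chi_m|^2+S^2)\le C(R(m)+k^2)$ to $R$. Thus each stage multiplies $R+k^2$ by at most a constant, however long it lasts. There are at most $k$ stages, so $R(\infty)\le C$. Now (\ref{A}) and (\ref{delta}) give
\begin{equation}\label{final}
S\le k\quad\Longrightarrow\quad\|z\|_2+\|f-\varphi\|_2\le C.
\end{equation}

\emph{Step 5: the whole network.} Let $s_k\le k$, and choose a sequence $g^l$ whose sum is within $1$ of the infimum (\ref{defect}). Treat the components in upstream-first order. Suppose the norms $\|z_j\|_2$ in the earlier components are bounded in terms of $k$. Then the next component has $S\le\bar k$ for an integer $\bar k\ge k$ independent of the signals. Since $g^l\in\cF_{\bar k}$, we may apply (\ref{final}) at level $\bar k$. Induction proves (R2) and $z_i\in L_2$.

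For (R1), note that $\varphi_i$ on $[0,t]$ depends only on the upstream innovations on $[0,t]$. Replace all other innovation values by zero. For these input signals, $z=-\hat e$ satisfies (\ref{z}) with $f=0$ and $z(0)=0$. In it, $L_i\zeta_i+\sum_jK_{ij}\zeta_{ij}$ takes the place of $Bw$, and $\zeta_i,\zeta_{ij}$ take the place of $D_iv_i,H_{ij}v_{ij}$. The argument above used only (\ref{z}), so it bounds $\|\varphi_i\|_2$ by a constant. This proves (i).

For (ii), use (\ref{B}) with $m_k=0$, then (\ref{A}) and (\ref{delta}). They give $\|z\|_2+\|f-\varphi\|_2\le CS$. If $\delta_l$ decays exponentially, then so do the errors, by (\ref{contr}), (\ref{disc}) and (\ref{delta}). Both claims follow by induction over the components, with $g^l=\sigma^lf$ for the second.

\emph{Step 6: necessity.} Fix $\cS$, $m$, $t$ and $\chi=(e_0,g)\in\cX_k$, and put $Q=|\chi|+\|\cO_{m,t}\chi\|$. Let $\mathbf L$ collect the gains $L_i,K_{ij}$ of the component. The matrix $\bA-\mathbf LM$ is a diagonal block of the block triangular error dynamics, so it is uniformly exponentially stable. The solution of (\ref{free}) satisfies
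\begin{equation}\label{inj}
\dot e=(\bA-\mathbf LM)e-Fg+\mathbf LMe.
\end{equation}

Run the network with zero initial errors and no disturbances. Attack only $\cS$, with $f=0$ before time $m$ and $f=g(\cdot-m)$ afterwards. Then $s_k\le|g|$, and the upstream nodes outside $\cS$ have zero errors and innovations. After time $m$, the error $e^f$ in $\cS$ obeys (\ref{inj}) without the last term and starts from zero. Hence $\|e-e^f(m+\cdot)\|_{[0,t]}\le CQ$. The innovations $Me^f$ therefore have $L_2[0,m+t]$ norm at most $cQ$, for a constant $c\ge1$.

If $cQ\le1$, then (R1) and (R2) give $\|g\|_{[0,t]}\le\beta_k+\sqrt N\beta_0$. Since $\cX_k$ is closed under scaling, $\|g\|_{[0,t]}\le c(\beta_k+\sqrt N\beta_0)Q$ for every $\chi\in\cX_k$. Equation (\ref{inj}) then gives $\|e\|_{[0,t]}\le CQ$, which proves (D).
\end{proof}

\begin{remark}
Step 6 uses one waveform $g$ and one starting time at a time. It therefore applies to a family of detectors that are told both in advance, provided their bounds in (R1) and (R2) are uniform on each level. For an exponentially stable network, such knowledge does not enlarge the collection of libraries that can be tracked robustly.
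\end{remark}

\section{Attacks that can be tracked}\label{s5}

Condition (D) can be checked for polynomial generators because their outputs obey a Bernstein-type inequality. The inequality remains uniform when the output is small through cancellation.

\begin{lemma}\label{L3}
On each level of the polynomial library, $\max_{[0,2]}(\|g\|+\|\dot g\|)\le C|g|$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $g$, with $\xi$ and $\eta$ padded to dimension $2^k$. Regard the coefficients $\theta$ of $a,E,h$ as further variables. Define rows over the ring $\mathbf R[\xi,\theta]$ by
\[
h_0=h,\qquad h_{j+1}=\sum_la_l\frac{\partial h_j}{\partial\xi_l}+h_jE.
\]
Then $g^{(j)}=h_j\eta$. By Hilbert's basis theorem, the submodules generated by $h_0,\dots,h_j$ stabilize. Thus $h_d=\sum_{j<d}\pi_jh_j$ for some $d\ge1$ and polynomials $\pi_j(\xi,\theta)$. Every $g$ of the level then satisfies $g^{(d)}=\sum_{j<d}\pi_jg^{(j)}$. The coefficients are uniformly bounded, because $(\xi,\theta)$ stays in a fixed cube.

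The vector $\mathbf g=(g,\dots,g^{(d-1)})$ hence satisfies $\|\dot{\mathbf g}\|\le C\|\mathbf g\|$. So the $C^d[0,2]$ norm of $g$ is at most $C\|\mathbf g(0)\|$. In particular, the functions with $\|\mathbf g(0)\|=1$ are relatively compact in $C^{d-1}[0,2]$. Every limit of such functions still has $\|\mathbf g(0)\|=1$, and so has $|g|>0$. By compactness and scaling, $\|\mathbf g(0)\|\le C|g|$.
\end{proof}

We record two consequences for the polynomial and linear libraries. First, by shift invariance and the Arzel\`a--Ascoli theorem, the set $\{|g|=1\}$ in the closure of a level is compact under uniform convergence on bounded intervals. For a linear library, the last paragraph of the proof applies directly to $\pi(d/dt)g=0$. Its levels are therefore closed, and this set is compact in $C^1$ on bounded intervals.

Second, for solutions of (\ref{free}) on a given level,
\begin{equation}\label{step}
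\|(e,g)\|_{[0,1]}\le C|\chi|,\qquad\|(e,g)\|_{[l+1,l+2]}\le C\|(e,g)\|_{[l,l+1]}.
\end{equation}
It is thus enough to prove (\ref{D}) at integers $0=t_0<t_1<\cdots$ with uniformly bounded gaps. These integers may depend on $\chi$.

For the comparison with~\cite{U1}, recall that the model (\ref{old}) there comes from a stable loop that reproduces constant inputs. Its steady state provides a matrix $\Pi$ with $\Omega\Pi=0$ and $\Upsilon\Pi=I$, where $\Omega=\mathrm{diag}[\Omega_i]$ and $\Upsilon=\mathrm{diag}[\Upsilon_i]$. We use the following property of such a model.

\medskip\noindent\textbf{Condition (H).} In every component, there is a bounded $\mathcal K(t)$ for which the system
\begin{equation}\label{H}
\dot\lambda=\left(\begin{bmatrix}\bA&-F\Upsilon\\0&\Omega\end{bmatrix}-\mathcal K\begin{bmatrix}M&0\end{bmatrix}\right)\lambda
\end{equation}
is uniformly exponentially stable.

\medskip
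The error system of the detector in~\cite{U1} is block triangular, with diagonal blocks of the form (\ref{H}). Theorem~1 of~\cite{U1} asserts its exponential stability. The conditions of that theorem thus imply (H) whenever its gains are bounded, which is the case if $(D_iD_i')^{-1}$ is bounded.

\begin{theorem}\label{T2}
\begin{enumerate}[(i)]
\item Let $A$ and $C_i$ be constant. The polynomial library satisfies (D) if and only if, in every component,
\[
P(s)=\begin{bmatrix}sI-\bA&F\\M&0\end{bmatrix}
\]
has full column rank for all $s$ with $\mathrm{Re}\,s\ge0$.
\item For a time-varying plant, the polynomial library satisfies (D) if each $F_i$ has full column rank and $M(t)'M(t)\ge cI$ in every component, for some $c>0$.
\item Suppose (H) holds. Then (D) holds for
\begin{enumerate}[(a)]
\item the single-model library;
\item the linear library with $\Lambda_k=\jj[-\omega_0,\omega_0]$, for some $\omega_0>0$ independent of $k$;
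\item the linear library with $\Lambda_k=\{s:|s|\le k,\ \mathrm{dist}(s,Z)\ge1/k\}$, for some finite set $Z\not\ni0$, if $A$ and $C_i$ are constant;
\item the polynomial library, if $A$ and $C_i$ are constant and all $F_i$ are invertible.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose $P(s)b=0$ with $b\ne0$ and $\mathrm{Re}\,s\ge0$. Then the real or the imaginary part of $be^{st}$ is a solution $(e,g)$ with infinite energy and $Me=0$. This contradicts (D).

For the converse, take the levels closed and consider a solution with $Me=0$ on $[0,\infty)$. It satisfies $P(d/dt)(e,g)=0$. Multiplying by the adjugate of a nonsingular maximal square submatrix of $P$ shows that $(e,g)$ is an exponential polynomial. For each exponent $s$ that occurs, the leading coefficient lies in $\ker P(s)$. Hence $\mathrm{Re}\,s<0$, and the solution decays.

It follows that each $\chi\in\cX_k$ with $|\chi|=1$ admits an integer $\tau\ge1$ and $\kappa\ge0$ with
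\[
|\Psi_{0,\tau}\chi|<\tfrac12+\kappa\|\cO_{0,\tau}\chi\|.
\]
Indeed, either the solution decays or its output is nonzero on some interval. The inequality is open in $\chi$, so by compactness $\tau$ and $\kappa$ can be bounded uniformly. Scaling and iterating, we find integers $t_j$ with bounded gaps such that
\[
|\Psi_{0,t_{j+1}}\chi|\le\tfrac12|\Psi_{0,t_j}\chi|+\kappa\|Me\|_{[t_j,t_{j+1}]}.
\]
Summing squares and using (\ref{step}) gives (\ref{D}).

(ii) Here $\|e\|\le C\|Me\|$ pointwise. With $G(t)=\int_0^tg$, we have $FG(t)=e_0-e(t)+\int_0^t\bA e$. Thus the $L_2[0,1]$ distance of $G$ from the constants is at most $C|e|$. On the compact set $\{|g|=1\}$, this distance is bounded away from zero. So $|g|\le C|e|$. Applying this on each unit interval gives (\ref{D}) at all integer $t$.

(iii)(a) Write $g=\Upsilon e^{\Omega t}\epsilon$ with $\epsilon$ of least norm, so that $\|\epsilon\|\le C|g|$. Then $\lambda=(e,e^{\Omega t}\epsilon)$ solves (\ref{H}) with the added input $\mathcal KMe$. Exponential stability gives (\ref{D}).

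(b) For any $g\in C^1$, the function $\lambda=(e,\Pi g)$ solves (\ref{H}) with the added input $\mathcal KMe+(0,\Pi\dot g)$. Hence
\begin{equation}\label{slow}
\|e\|_{[0,t]}+\|g\|_{[0,t]}\le c\left(\|e_0\|+\|g(0)\|+\|Me\|_{[0,t]}+\|\dot g\|_{[0,t]}\right),
\end{equation}
with one constant $c$ for all components and levels. Put $\omega_0=1/(4c)$.

A nonzero $g$ in the library equals $t^d\sum_\omega b_\omega e^{\jj\omega t}$ plus terms of lower degree, where $|\omega|\le\omega_0$ and some $b_\omega\ne0$. Therefore
\[
\lim_{\tau\to\infty}\frac{\|\dot g\|_{[0,\tau]}^2}{\|g\|_{[0,\tau]}^2}=\frac{\sum\omega^2\|b_\omega\|^2}{\sum\|b_\omega\|^2}\le\omega_0^2.
\]
So $\|\dot g\|_{[0,\tau]}<2\omega_0\|g\|_{[0,\tau]}$ for some integer $\tau\ge1$. By compactness in $C^1$, $\tau$ can be bounded on each level. By shift invariance, there are integers $t_j$ with bounded gaps such that $\|\dot g\|_{[0,t_j]}\le2\omega_0\|g\|_{[0,t_j]}$. At $t=t_j$, the last term of (\ref{slow}) is absorbed by the left side. Since $\|g(0)\|\le C|g|$ by Lemma~\ref{L3}, (\ref{D}) follows.

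(c) Applied to constant solutions, (\ref{slow}) shows that $P(0)$ has full column rank. With $g=0$, it shows that $(\bA,M)$ is detectable. Let $Z$ be the set of points with $\mathrm{Re}\,s\ge0$ at which $P(s)$ loses column rank in some component. It is finite and excludes $0$.

As in (i), a solution with $Me=0$ is an exponential polynomial whose leading coefficients lie in the corresponding kernels $\ker P(s)$. An exponent with $\mathrm{Re}\,s\ge0$ would belong to $Z$, and so could not occur in $g$. Its leading coefficient would then be an unobservable eigenvector of $(\bA,M)$, contradicting detectability. Thus the solution decays, and the rest of the proof of (i) applies.

(d) If $Me_0=0$, then $(e_0,F^{-1}\bA e_0)\in\ker P(0)$, so $e_0=0$. Thus $M$ is injective, $P(s)$ has full column rank for all $s$, and (i) applies.
\end{proof}

With Theorem~\ref{T1}(ii), case (a) recovers the stability and tracking guarantees of~\cite[Theorem~1]{U1}. The libraries in (b)--(d) contain the constants. Their admissible attacks therefore include the biasing inputs of~\cite{U1} along with the new ones.

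The last theorem shows that retuning a stable linear detector cannot give these results. It also shows that neither the polynomial form of (\ref{gen}) nor the boundedness of $\xi$ can simply be dropped.

\begin{theorem}\label{T3}
Fix a node $i$ and a unit vector $u$ in its attack space, and let only this node be attacked.
\begin{enumerate}[(i)]
\item Let the attack-free network be uniformly exponentially stable. Consider a finite-dimensional, uniformly exponentially stable linear detector with bounded, possibly time-varying coefficients. In any bounded interval there are only finitely many $\omega$ for which it achieves (\ref{conv}) for both $f_i=u\cos\omega t$ and $f_i=u\sin\omega t$.
\item Let $A$ and all measurement matrices $C_j,D_j$ be constant, and let all $D_j$ and $H_{jl}$ have full row rank. Then no causal detector, even one using all innovations in the network, achieves (\ref{conv}) for all initial errors, all $L_2$ disturbances, and all attacks $f_i=u\,h(\cos2\pi t,\sin2\pi t)$ with $h$ real entire.
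\item Under the assumptions of (ii), there is one polynomial equation $\dot\xi=a(\xi)$ such that the same impossibility holds for the attacks $f_i=u\xi_1+\nu$. Here $\xi$ ranges over its global solutions, bounded or not, and $\nu\in L_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take zero initial errors and no disturbances. Up to an exponentially decaying term, the response to $f_i=u\phi$ is
\[
u'\varphi_i(t)=\int_0^t\kappa_t(\tau)\phi(t-\tau)\,d\tau,\qquad|\kappa_t(\tau)|\le Ce^{-b\tau},
\]
for some $b>0$. Extend $\kappa_t$ by zero beyond $t$, and let $\hat\kappa_t$ be its Laplace transform.

Suppose the detector tracks a bounded sequence of distinct frequencies $\omega_l$. Then each function $t\mapsto\hat\kappa_t(\jj\omega_l)-1$ lies in $L_2$. A sum of their squared moduli with suitable positive weights is integrable. Hence there are times $t_j\to\infty$ with $\hat\kappa_{t_j}(\jj\omega_l)\to1$ for every $l$.

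A subsequence of $\kappa_{t_j}$ converges weakly in $L_2$ to a function $\kappa$ with $|\kappa(\tau)|\le Ce^{-b\tau}$. The common exponential bound gives $\hat\kappa(\jj\omega_l)=1$ for all $l$. Since $\hat\kappa$ is analytic for $\mathrm{Re}\,s>-b$, it is identically $1$. This contradicts $\hat\kappa(s)\to0$ as $s\to+\infty$.

(ii) Put $\omega_l=2\pi2^l$, $t_l=4^{4^l}$ and $f^l=t_l^{-1/2}u\cos\omega_lt$. We use only indices $l\ge1$ with $\omega_l>2\|A\|$. Let $e^l$ be zero at the other nodes, and let
\[
e_i^l(t)=-t_l^{-1/2}\,\mathrm{Re}\left[(\jj\omega_lI-A)^{-1}F_iu\,e^{\jj\omega_lt}\right].
\]
Then $\dot e_i^l=Ae_i^l-F_if^l$ and $\|e^l(t)\|\le Ct_l^{-1/2}/\omega_l$.

By the rank assumptions, there are measurement and channel disturbances $v^l$, supported on $[0,t_l]$, that cancel the contribution of $e^l$ to every innovation on this interval. They satisfy $\|v^l\|_2\le C/\omega_l$. With $w=0$, the data $(e^l(0),f^l,v^l)$ thus produce zero innovations on $[0,t_l]$.

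Superpose these data with signs $\varsigma_l=\pm1$. The initial errors converge, and the disturbances converge in $L_2$. The attack $f_i=\sum_l\varsigma_lf^l$ has the required form, with the entire function
\[
h(\xi_1,\xi_2)=\tfrac12\sum_l\varsigma_l2^{-4^l}\left[(\xi_1+\jj\xi_2)^{2^l}+(\xi_1-\jj\xi_2)^{2^l}\right].
\]

By linearity of the network, the innovations on $[0,t_l]$ depend only on the signs with index below $l$. By causality, so does $\varphi_i$ on $I_l=[t_{l-1},t_l]$. Choose the signs successively so that $\int_{I_l}\varsigma_l\varphi_i'f^l\,dt\le0$. Distinct harmonics are orthogonal on $I_l$, whose endpoints are integers. Hence
\[
\|f_i-\varphi_i\|_{I_l}\|f^l\|_{I_l}\ge\int_{I_l}\varsigma_l(f_i-\varphi_i)'f^l\,dt\ge\|f^l\|_{I_l}^2.
\]
Since $\|f^l\|_{I_l}^2=(t_l-t_{l-1})/(2t_l)\ge1/4$, every interval $I_l$ contributes at least $1/4$ to the integral in (\ref{conv}). The integral diverges.

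(iii) Bournez and Pouly~\cite[Theorem~1.3]{BP} constructed a polynomial vector field with the following property. For any continuous functions $\phi$ and $\varepsilon>0$ on $\mathbf R$, it has a global solution with $|\xi_1(t)-\phi(t)|\le\varepsilon(t)$ for all $t$. Taking $\varepsilon(t)=e^{-t}$ writes every attack in (ii) as $u\xi_1+\nu$ with $\nu\in L_2$.
\end{proof}

\section{Conclusion}\label{s6}

Under condition (D), admissible attacks on a distributed observer can be tracked with square-integrable error without knowing their generator or its order. The condition is also necessary for robust detection in exponentially stable networks. For time-invariant plants and the polynomial library it is a rank test.

The construction is not efficient. The dictionaries can be exponentially large in the size of a component, the local fit (\ref{proj}) is generally nonconvex, and the bounds $\beta_k$ and $\gamma_k$ have not been optimized. We leave open whether the same guarantees can be obtained without exchanging scores, or with computation polynomial in the size of the network.

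\end{document}
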